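# A CRITERION FOR UNIFORMLY BOUNDED PADDING IN MULTIDIMENSIONAL CIRCULANT EMBEDDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circulant embedding simulates a stationary Gaussian field exactly on a box of grid points, provided the covariance on the box extends to a nonnegative definite function on a torus. This paper determines when a torus a fixed multiple of the size of the box suffices in dimension $d\ge2$. Let $C$ be the least padding factor that works for all boxes above a given size, of any aspect ratio, and for all tori, rectangular or sheared. We define a constant $K$ by explicit generalized eigenvalue problems and prove that $K/3\le C\le(2K)^{c_d}$ for every covariance that tends to zero at infinity. No isotropy, smoothness, or bound on the condition number is assumed. For rectangular tori alone, finiteness of $K$ remains sufficient, and it is necessary under an additional condition at zero frequency. The constants do not depend on the mesh. As applications we obtain an exact algebraic test for reciprocal polynomial spectra, and a planar covariance that has bounded padding but agrees near the origin with no compactly supported covariance.

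**Key words.** circulant embedding, Gaussian random fields, exact simulation, positive quadrature

**AMS subject classifications.** 60G60, 65C05, 65T50, 42A82

**1. Introduction.** Monte Carlo studies in the earth sciences need many realizations of a stationary Gaussian field on a large grid. The method of Dietrich and Newsam [6] and of Wood and Chan [16] extends the covariance periodically and diagonalizes the resulting matrix by the FFT. Its output is exact if the extension is nonnegative definite. Its cost on $N$ grid points is $O(N\log N)$ if the periods stay proportional to the sides of the grid. Dietrich and Newsam gave conditions for this on the line. They ended by asking for a theory of existence in higher dimensions, and suggested allowing more elaborate extensions than the minimal one.

The results known to us are sufficient conditions. In one dimension, Dembo, Mallows, and Shepp [5] and Newsam and Dietrich [13] bounded the period in terms of the condition number. In higher dimensions, Stein [15] and Gneiting et al. [7] modified particular isotropic models so as to obtain compact support. Graham et al. [8] proved that a broad class of integrable covariances embeds on some torus, with a bound for Matérn models that grows as the mesh is refined. Bachmayr, Cohen, and Migliorati [2] removed this growth for Matérn and related models by smooth truncation, and Bachmayr et al. [3] quantified the resulting period.

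The purpose of this paper is to give a necessary and sufficient condition. Let $R=(r_{k-l})$ be the covariance matrix on the box $0\le k_j\le m_j$, and let $A_j$ have entries $(k_j+l_j-m_j)r_{k-l}$. Let $K$ be the least constant with $\pm A_j\le Km_jR$ for all $j$ and all boxes above a given size. Let $C$ be the least padding factor that gives an embedding of each of these boxes on every torus, sheared tori included. For $d\ge2$ and every covariance that tends to zero, we prove

$$(1)\qquad K/3\le C\le(2K)^{c_d},$$

where $c_d$ depends only on the dimension. The lower bound uses boxes of all aspect ratios. The upper bound needs no decay and applies in particular to ordinary block circulant embeddings.

The main difficulty lies in the upper bound. The constant $K$ involves only integrals of squares of trigonometric polynomials. An embedding requires the spectral measure to be nonnegative on every polynomial that is nonnegative on a frequency grid. In several variables, even a polynomial that is nonnegative everywhere need not be a sum of squares of the appropriate degree (Rudin [14]). We avoid this obstacle by estimating fractional powers of the product $\prod_{\pm}p(\omega_1\pm t_1,\dots,\omega_d\pm t_d)$ one variable at a time.

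Several tools are classical. The passage by duality from an $L^1$ polynomial inequality to a positive quadrature rule follows Mhaskar, Narcowich, and Ward [12]. Mastroianni and Totik [11] proved such inequalities for doubling weights. Lemma 2 is a boundary Schwarz lemma of Julia–Carathéodory type, and Lemma 3 is a discretization of a logarithmic potential of the kind used by Lyubarskii and Seip [10].

The paper is organized as follows. Section 2 defines $C$ and $K$. Sections 3 and 4 prove the two halves of (1), and section 5 treats rectangular tori alone. Section 6 applies the results to fields on $\mathbb R^d$, and section 7 discusses their limits.

**2. Nonnegative definite embeddings on tori.** Throughout, $d\ge2$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let

$$r_k=\int_{\mathbb T^d}e^{ik\cdot\omega}\,d\mu(\omega),\qquad k\in\mathbb Z^d,$$

be a real covariance with $r_0>0$. For a vector $m$ of positive integers put $R=(r_{k-l})_{0\le k,l\le m}$. Inequalities between vectors are componentwise, and those between matrices refer to quadratic forms.

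Let $\Gamma$ be a subgroup of finite index in $\mathbb Z^d$. We say that $R$ *embeds on* $\mathbb Z^d/\Gamma$ if some $\Gamma$-periodic nonnegative definite sequence equals $r_k$ for $-m\le k\le m$. Equivalently, there are weights $w_\lambda\ge0$ on the finite group $\Lambda=\{\lambda\in\mathbb T^d:e^{ik\cdot\lambda}=1\text{ for }k\in\Gamma\}$ such that

$$(2)\qquad r_k=\sum_{\lambda\in\Lambda}w_\lambda e^{ik\cdot\lambda},\qquad -m\le k\le m.$$

We may take $w_{-\lambda}=w_\lambda$. If the $\epsilon_\lambda$ have independent standard normal real and imaginary parts, then the real and imaginary parts of $\sum_\lambda w_\lambda^{1/2}\epsilon_\lambda e^{ik\cdot\lambda}$ are independent samples from $\mathcal N(0,R)$. Since $\mathbb Z^d/\Gamma$ is a product of cyclic groups, this sum is one FFT. The *rectangular* torus, $\Gamma=\prod N_j\mathbb Z$, gives the usual block circulant matrix with circulant blocks.

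We say that $\Gamma$ has *padding* $C$ around $m$ if its only point with $|k_j|<Cm_j$ for all $j$ is the origin. For a rectangular torus this means $N_j\ge Cm_j$. Fix a base size $m^0$. The *padding factor* $C$ is the infimum of the numbers $C'\ge1$ such that, for every $m\ge m^0$, the matrix $R$ embeds on every torus with padding $C'$ around $m$. The corresponding number for rectangular tori is $C_\square\le C$.

The *tilting constant* $K$ is the least number such that

$$(3)\qquad -Km_jR\le A_j\le Km_jR,\qquad A_j=\big((k_j+l_j-m_j)\,r_{k-l}\big)_{0\le k,l\le m},$$

for all $j$ and all $m\ge m^0$. When $R$ is nonsingular, (3) bounds the eigenvalues of $R^{-1}A_j$. If $Y$ is the field, $A_j$ is the derivative at $y=0$ of the covariance matrix of $e^{y(k_j-m_j/2)}Y_k$, which explains the name. The diagonal entries show that $K\ge1$. Any of $C$, $C_\square$, $K$ may be infinite.

**3. Necessity of the criterion.** Let $\mathcal T_n$ be the space of functions $F(\theta)=\sum_{k=0}^nv_ke^{i(k-n/2)\theta}$, and write $\partial|F|^2$ for the derivative of $|F(\theta+iy)|^2$ at $y=0$. Call a finite measure $\nu$ on $\mathbb T$ *$(n,\rho)$-stable* if

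$$\Big|\int\partial|F|^2\,d\nu\Big|\le\rho\int|F|^2\,d\nu\qquad(F\in\mathcal T_n).$$

This property involves only the Fourier coefficients of $\nu$ up to order $n$. Since $\mathcal T_n$ is invariant under imaginary shifts, Gronwall's inequality gives

$$(4)\qquad\int|F(\theta+iy)|^2\,d\nu\le e^{\rho|y|}\int|F|^2\,d\nu.$$

A dense set of $F\in\mathcal T_n$ has the form $F=\kappa\prod_{\ell=1}^n\sin\frac12(\theta-\alpha_\ell+ib_\ell)$ with real $\alpha_\ell,b_\ell$. For these,

$$(5)\qquad|F(\theta+iy)|^2=|\kappa|^2\prod_\ell\tfrac12\big(\cosh(b_\ell+y)-\cos(\theta-\alpha_\ell)\big).$$

Let $F^\circ$ be obtained by replacing each $b_\ell$ by $|b_\ell|$. Then $|F^\circ|=|F|$ on the real line, and each factor in (5) for $F^\circ$ is a power series in $y$ with nonnegative coefficients. Hence

$$(6)\qquad\big|\partial|F|^2\big|\le\partial|F^\circ|^2\le y^{-1}|F^\circ(\theta+iy)|^2\qquad(y>0).$$

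By continuity, stability need only be checked on functions with $n$ distinct zeros per period, all in the open lower half-plane. Moreover, if (4) holds at a single $y>0$ with a constant $B$ in place of the exponential, then $\nu$ is $(n,B/y)$-stable.

Write $\omega=(\omega_j,\omega')$, and let $\mu'$ be the marginal of $\mu$ in $\omega'$. The conditional measures of $\omega_j$ given $\omega'$ will be called the *slices* in direction $j$.

LEMMA 1. *Fix $j$ and $n\ge m^0_j$. Then $\pm A_j\le\rho R$ for all $m\ge m^0$ with $m_j=n$ if and only if $\mu'$-almost every slice in direction $j$ is $(n,\rho)$-stable.*

*Proof.* For $F(\omega)=\sum v_ke^{i(k-m/2)\cdot\omega}$, the quadratic forms of $R$ and $-A_j$ are $\int|F|^2d\mu$ and $\int\partial|F|^2d\mu$, with $\partial$ acting on $\omega_j$. One implication follows by integrating over the slices. For the other, take $F=F_1(\omega_j)G(\omega')$. The degree of $G$ is unrestricted, so $|G|^2$ can approximate any nonnegative continuous function. The inequality for $F_1$ therefore holds on almost every slice. Now let $F_1$ range over a countable dense subset of $\mathcal T_n$. □

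LEMMA 2. *Let $\nu_0,\nu_1$ be finitely supported measures on $\mathbb T$ with the same Fourier coefficients up to order $n$. Let $F\in\mathcal T_n$ have $n$ distinct zeros per period in the open lower half-plane, and put $D=\partial|F|^2/|F|^2$ and $\sigma_s=|F|^2\nu_s$. If $\sigma_0$ has an atom of mass $w$ at a point $x\notin\operatorname{supp}\nu_1$, then*

$$(7)\qquad wD(x)^2\le\int\frac{d\sigma_1(\varphi)}{\sin^2\frac12(\varphi-x)}.$$

*Proof.* The functions $u_s(z)=\int\cot\frac12(\varphi-z)\,d\sigma_s(\varphi)$ map the upper half-plane into itself. If $\bar z$ is a zero of $F$, then $|F(\varphi)|^2\cot\frac12(\varphi-z)$ is a trigonometric polynomial of degree at most $n$, so $u_0(z)=u_1(z)$. The number $u_1(x)$ is real. For $\tau>0$ put

$$\Theta_s=\frac{u_s-u_1(x)-i\tau}{u_s-u_1(x)+i\tau},\qquad g=\tfrac12(\Theta_0-\Theta_1).$$

Then $|g|\le1$ in the upper half-plane, and $g$ vanishes at the zeros of $B(z)=\overline{F(\bar z)}/F(z)$. In the variable $e^{iz}$ the function $B$ is a finite Blaschke product, so $|g|\le|B|$. Since $u_0(z)\sim2w/(x-z)$ near $x$,

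$$g(x+iy)=1-y\Big(\frac{\tau}{2w}+\frac{u_1'(x)}{\tau}\Big)+O(y^2),\qquad|B(x+iy)|=1-yD(x)+O(y^2).$$

Thus $D(x)\le\tau/(2w)+u_1'(x)/\tau$. Minimizing over $\tau$ gives $wD(x)^2\le2u_1'(x)$, which is (7). □

THEOREM 1. *If $r_k\to0$ as $|k|\to\infty$, then $K\le3C$.*

*Proof.* Let $C'>C$. We treat direction $1$. Fix $n\ge m^0_1$ and put $N=\lceil C'n\rceil\le2C'n$. For $a\in\mathbb Z^{d-1}$, let $\Gamma$ be generated by $(N,a)$ and $Le_2,\dots,Le_d$. It has padding $C'$ around $(n,\ell,\dots,\ell)$ whenever $L\ge C'\ell$.

Let $\ell\to\infty$ and take a weak limit of the measures in (2). The limit is supported on $\{e^{i(N\omega_1+a\cdot\omega')}=1\}$ and has Fourier coefficient $r_k$ whenever $|k_1|\le n$. In particular its marginal is $\mu'$. So for almost every $\omega'$ and every $a$, the slice of $\mu$ at $\omega'$ agrees up to order $n$ with a measure $\nu_a$ supported on $\{e^{iN\theta}=e^{-ia\cdot\omega'}\}$.

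The mass $\mu'(\{0\})$ is a limit of averages of $r_{(0,k')}$ over large cubes, so it vanishes. For $\omega'\ne0$ we can choose $a$ with $|\sin\frac12a\cdot\omega'|\ge\sqrt3/2$, because every nontrivial subgroup of $\mathbb T$ meets $[2\pi/3,4\pi/3]$. Apply Lemma 2 to $\nu_0$ and $\nu_a$, and use the identity

$$\sum_{e^{iNx}=1}\frac1{\sin^2\frac12(\varphi-x)}=\frac{N^2}{\sin^2\frac12N\varphi}.$$

This gives $\int D^2|F|^2d\nu_0\le\frac43N^2\int|F|^2d\nu_0$. By the Cauchy–Schwarz inequality the slice is $(n,2N/\sqrt3)$-stable. Since $2N/\sqrt3\le3C'n$, Lemma 1 completes the proof. □

**4. Sufficiency of the criterion.** We first extend (4) from squares to fractional powers. The following approximation is proved in the Appendix.

LEMMA 3. *Let $m$ be a positive integer and $Q=\kappa\prod_{\ell=1}^J\sin\frac12(\theta-\alpha_\ell+ib_\ell)$, with $\kappa\ne0$ and $b_\ell\ge0$. Suppose that $\gamma>0$, $\gamma J\le m$, and $0<\eta\le1/m$. Then there is $F\in\mathcal T_{2m}$ such that*

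$$\Big|\log|F(\theta+is)|^2-\gamma\log|Q(\theta+i\eta+is)|^2\Big|\le c\log\frac2{m\eta}$$

*for all real $\theta$ and $0\le s\le1/m$, where $c$ is an absolute constant.*

LEMMA 4. *Let $K\ge2$ and $0<\gamma\le1$, and let $\nu$ be $(n,Kn)$-stable for every $n\ge m$. Let $q$ be a trigonometric polynomial whose frequencies lie in an interval of length $m/\gamma$. Then for every complex $t$ with $|t|\le\eta:=1/(K^2m)$,*

$$\int|q(\theta+t)\,q(\theta-t)|^\gamma\,d\nu\le K^{c}\int|q|^{2\gamma}\,d\nu,$$

*where $c$ depends only on $\gamma$.*

*Proof.* The value of $c$ may change from line to line. Assume that $q$ and $\nu$ are nonzero. Apart from a factor $e^{i\beta\theta}$ with $\beta$ real, $q$ is a constant times a product of $J\le m/\gamma$ half-angle sines. Reflect its zeros into the closed lower half-plane to obtain $Q$ as in Lemma 3, with $|Q|=|q|$ on the real line. We have

$$\sin\tfrac12(u+t)\sin\tfrac12(u-t)=\sin^2\tfrac u2-\sin^2\tfrac t2,\qquad|\sin\tfrac t2|^2\le\tfrac12(\cosh\eta-1).$$

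Together with (5) and $\cosh b+\cosh\eta-1\le\cosh(|b|+\eta)$, this gives $|q(\theta+t)q(\theta-t)|\le|Q(\theta+i\eta)|^2$. It therefore suffices to prove

$$(8)\qquad I(\eta)\le K^cI(0),\qquad I(y):=\int|Q(\theta+iy)|^{2\gamma}\,d\nu.$$

Let $E$ denote integration against the probability measure $|Q(\theta+i\eta)|^{2\gamma}d\nu/I(\eta)$. Let $F$ be given by Lemma 3, whose error bound is now $c\log K$.

*Step 1: few zeros lie near a typical point.* Apply (4) to $F$ with the shift $(K-1)\eta\le1/(Km)$. This gives $I(K\eta)\le K^cI(\eta)$. Each factor in (5) for $Q$ is a power series in $y$ with nonnegative coefficients, so Hölder's inequality shows that $\log I$ is convex in $\log y$. Hence

$$\frac{\eta I'(\eta)}{I(\eta)}\le\frac{\log\big(I(K\eta)/I(\eta)\big)}{\log K}\le c.$$

With $D(\theta,y)=\partial_y\log|Q(\theta+iy)|^2$, this says that

$$(9)\qquad\eta\,E\,D(\theta,\eta)\le c.$$

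*Step 2: a lower bound just above the real line.* Put $g(z)=Q(z)/Q(z+i\eta)$. By (5), this periodic function is analytic and satisfies $|g|\le1$ for $\operatorname{Im}z\ge-\eta/2$. Also

$$D(\theta,y)=\sum_\ell P_{b_\ell+y}(\theta-\alpha_\ell),\qquad P_b(u)=\frac{\sinh b}{\cosh b-\cos u}.$$

The elementary inequality

$$(10)\qquad|1-\cosh b\cos u|\le\cosh b-\cos u$$

gives $|\partial_b\log P_b|\le1/b$. Therefore $D(\theta,s)\le\max(s/\eta,\eta/s)D(\theta,\eta)$. For $0<y\le\eta$ it follows that

$$-\log|g(\theta+iy)|^2=\int_y^{y+\eta}D(\theta,s)\,ds\le\eta D(\theta,\eta)\log\frac{5\eta}y.$$

Jensen's inequality and (9) now yield

$$(11)\qquad E|g(\theta+iy)|^2\ge\Big(\frac y{5\eta}\Big)^c.$$

*Step 3: return to the real line.* A periodic function that is analytic and bounded by $1$ for $|\operatorname{Im}z|<a$ can be approximated on the real line, within $ce^{-na}$, by a trigonometric polynomial of degree $n$ (Achieser [1]). Let $g_n$ be the de la Vallée Poussin mean of $g$. It has degree less than $2n$, its error is at most four times the best error of degree $n$, and its formation commutes with shifts. Thus

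$$|g-g_n|\le ce^{-n\eta/4}\qquad(|\operatorname{Im}z|\le\eta/4).$$

Suppose that $L:=n\eta\ge2$, and take $y=1/(Kn)=\eta/(KL)$. The product $Fg_n$ belongs to $\mathcal T_{2m+4n}$, and $2m+4n\le6n$. So (4) applies to it with constant $e^6$. By Lemma 3 and (5),

$$|F(\theta+iy)|^2\ge K^{-c}|Q(\theta+i\eta)|^{2\gamma},\qquad|F(\theta)|^2\le K^c|Q(\theta+i\eta)|^{2\gamma}.$$

Hence $E|g_n(\theta+iy)|^2\le K^cE|g_n(\theta)|^2$. Combining this with (11) gives

$$(5KL)^{-c}\le K^c\big(E|g(\theta)|^2+e^{-L/2}\big).$$

Choose $n$ with $c'K\le L\le c'K+1$, where $c'$ is large in terms of $\gamma$. The exponential term can then be absorbed on the left, and $E|g|^2\ge K^{-c}$. Finally, $I(0)/I(\eta)=E|g|^{2\gamma}\ge E|g|^2$, which proves (8). □

THEOREM 2. *There are constants $c$ and $c_d$, depending only on $d$, with the following property. Suppose that $K<\infty$ and $m\ge m^0$. Let $\Lambda\subset\mathbb T^d$ be any finite set that meets every translate of the box $\{|\omega_j|\le(2K)^{-c}/m_j\}$. Then (2) has a nonnegative solution. In particular, $C\le(2K)^{c_d}$.*

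*Proof.* Put $K_1=2K\ge2$ and $\eta_j=1/(K_1^2m_j)$. Suppose that $\Lambda$ meets every translate of $\{|\omega_j|\le\varepsilon\eta_j/2\}$, where $0<\varepsilon<1$ will be chosen below. By Farkas' lemma it suffices to show that $\int p\,d\mu\ge0$ for every real trigonometric polynomial $p$ of degree at most $m$ that is nonnegative on $\Lambda$.

For $t\in\mathbb C^d$ with $|t_j|\le\eta_j$, define

$$p_0=p,\qquad p_j(\omega)=p_{j-1}(\omega+t_je_j)\,p_{j-1}(\omega-t_je_j).$$

As a function of $\omega_j$, the polynomial $p_{j-1}$ has frequencies in an interval of length $2^jm_j$. By Lemma 1, we may apply Lemma 4 with $\gamma=2^{-j}$ on almost every slice in direction $j$. Integrating over the slices gives

$$\int|p_j|^{2^{-j}}d\mu\le K_1^c\int|p_{j-1}|^{2^{1-j}}d\mu.$$

Write $\Phi_\omega(t)=p_d(\omega)=\prod_\pm p(\omega_1\pm t_1,\dots,\omega_d\pm t_d)$. After $d$ steps,

$$(12)\qquad\int|\Phi_\omega(t)|^{2^{-d}}d\mu(\omega)\le K_1^c\int|p|\,d\mu.$$

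Suppose now that $p(\omega)<0$. On the segment from $\omega$ to a nearby point of $\Lambda$ there is a zero $\omega+t^*$ of $p$, with $|t_j^*|\le\varepsilon\eta_j/2$. The function $\zeta\mapsto\Phi_\omega(\zeta t^*/\varepsilon)$ vanishes at $\zeta=\varepsilon$. Schwarz's lemma on the unit disc gives

$$|p(\omega)|^{2^d}=|\Phi_\omega(0)|\le\varepsilon\max_{|t_j|\le\eta_j/2}|\Phi_\omega(t)|.$$

The function $|\Phi_\omega|^{2^{-d}}$ is subharmonic in each variable. Its maximum on this polydisc is therefore at most $3^d$ times its mean over $\{|t_j|=\eta_j\text{ for all }j\}$. Integrating in $\omega$ and using (12), we obtain

$$\int p^-\,d\mu\le3^d\varepsilon^{2^{-d}}K_1^c\int|p|\,d\mu.$$

Choose $\varepsilon$ to be a negative power of $K_1$ that makes the coefficient at most $1/2$. Then $\int p\,d\mu=\int|p|\,d\mu-2\int p^-d\mu\ge0$, which proves the first assertion.

For the second, let $\Gamma$ have padding $C'\ge2$ around $m$, and put $N_j=\lceil C'm_j\rceil$. Averaging over any translate of its frequency group $\Lambda$ integrates exactly all polynomials of degree at most $N_j-1$ in each $\omega_j$. Consider the weight

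$$\prod_j\Big|\sum_{k=1}^{N_j-1}\sin(k\pi/N_j)\,e^{ik\omega_j}\Big|^2,$$

which has degree $N_j-2$ in $\omega_j$. The weighted mean of $\cos\omega_j$ is $\cos(\pi/N_j)$. Each translate of $\Lambda$ therefore contains a point at which

$$\sum_j\frac{1-\cos\omega_j}{1-\cos(\pi/N_j)}\le d,$$

and at this point $|\omega_j|\le\pi^2\sqrt d/(2N_j)$. So the first assertion applies once $C'\ge(2K)^{c_d}$. □

Theorems 1 and 2 establish (1).

**5. Rectangular tori.** On a rectangular torus the frequency grid in each direction contains zero, whatever the period. Spectral mass concentrated there need not obstruct an embedding, although it increases $K$. The next theorem shows that this is the only difference between the two problems.

Let $R^{(j)}$ be the covariance matrix of the differenced field $Y_{k+e_j}-Y_k$ on the box, with spectral measure $4\sin^2(\omega_j/2)\,d\mu$. Let $H$ be the least constant such that $R\le Hm_j^2R^{(j)}$ for all $j$ and $m\ge m^0$. Finiteness of $H$ limits concentration near the hyperplanes $\omega_j=0$.

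THEOREM 3. *There is an absolute constant $c$ such that $H\le cK^2$ and $K\le c(1+H)C_\square$. Consequently, $K$ is finite if and only if both $C_\square$ and $H$ are finite.*

*Proof.* For a slice $\nu$ put $d\tilde\nu=4\sin^2(\theta/2)\,d\nu$. As in Lemma 1, the inequality defining $H$ is equivalent to $\int|F|^2d\nu\le Hn^2\int|F|^2d\tilde\nu$ for $F\in\mathcal T_n$ and $n\ge m^0_j$, on almost every slice.

The function $G=F^\circ\sin(\theta/2)\in\mathcal T_{n+1}$ satisfies $|G(\theta+iy)|\ge|F(\theta)|\sinh(y/2)$. Applying (4) with $y=1/(K(n+1))$ gives $H\le cK^2$.

Now let $C'>C_\square$, $n\ge m_j^0$, and $N=\lceil2C'n\rceil$. The limiting argument of Theorem 1, with $a=0$, applies to each period $M=N,\dots,2N$. It shows that almost every slice agrees up to order $2n$ with a measure on $\{e^{iM\theta}=1\}$. Multiplication by $4\sin^2(\theta/2)$ gives measures $\tilde\nu_M$ that agree with $\tilde\nu$ up to order $2n-1$ and have no atom at zero.

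Apply (7) to $\tilde\nu_N$ and $\tilde\nu_M$, with $F\in\mathcal T_{2n-1}$, at the atoms $x$ where $\sin(Mx/2)\ne0$. Multiply by $\sin^2(Mx/2)$, which equals $\sin^2\frac M2(\varphi-x)$ for $\varphi\in\operatorname{supp}\tilde\nu_M$. The Fourier expansion of the Fejér kernel gives

$$\sum_{e^{iNx}=1}\frac{\sin^2\frac M2(\varphi-x)}{\sin^2\frac12(\varphi-x)}\le N\big(M+2(M-N)\big)\le4N^2.$$

For $x\ne0$, the mean of $\sin^2(Mx/2)$ over $N<M\le2N$ is $1/2$. Thus $\int D^2|F|^2d\tilde\nu_N\le8N^2\int|F|^2d\tilde\nu_N$, and $\tilde\nu$ is $(2n-1,3N)$-stable.

By the Fejér–Riesz theorem there is $h=h^\circ\in\mathcal T_{n-1}$ with

$$|h(\theta)|^2=\frac1n\sum_{\ell=1}^n\frac{\sin^2(\ell\theta/2)}{\sin^2(\theta/2)}\asymp\frac1{\sin^2(\theta/2)+n^{-2}}.$$

For $F\in\mathcal T_n$, the definition of $H$ applied to $Fh$ gives

$$c^{-1}\int|Fh|^2d\tilde\nu\le\int|F|^2d\nu\le c(1+H)\int|Fh|^2d\tilde\nu.$$

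Take $y=1/(3N)$. Using $|h(\theta)|\le|h(\theta+iy)|$ and then (4) for $\tilde\nu$, we find that $\int|F(\theta+iy)|^2d\nu\le c(1+H)\int|F|^2d\nu$. By (6) and Lemma 1, $K\le c(1+H)C'$. The final assertion follows from these two bounds and Theorem 2. □

**6. Illustrations.**

**6.1. Refinement of the mesh.** Let $r$ be a continuous covariance on $\mathbb R^d$. We say that it has *bounded padding* if there is $a_0>0$ such that the padding factors $C$ of the sequences $r(\delta k)$, with base size $m_j^0=\lceil a_0/\delta\rceil$, are bounded uniformly in $\delta>0$.

COROLLARY 1. *A continuous covariance that tends to zero at infinity has bounded padding if and only if there are $a_0$ and $K$ such that the kernels*

$$(13)\qquad(Ka_j-x_j-x_j')\,r(x-x'),\qquad j=1,\dots,d,$$

*are nonnegative definite on every box $\prod[-a_j/2,a_j/2]$ with all $a_j\ge a_0$.*

*Proof.* Restriction of (13) to a grid gives the right inequality in (3), and the reflection $x\mapsto-x$ gives the left one. Conversely, (3) on arbitrarily fine grids gives (13) by continuity. Now apply (1). □

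Condition (13) is preserved under sums and, by Schur's product theorem, under multiplication by any continuous covariance. It is also preserved when the spectral measure is multiplied by an even measurable function with values in $[1,B]$. Indeed, $\partial|F^\circ|^2\ge0$, so this multiplies the stability constant of each slice by at most $B$.

COROLLARY 2. *Let $r$ have a positive spectral density $f$. Suppose that, for some constant $B$,*

$$(14)\qquad\log f(\omega)\le B+\frac1\pi\int_{\mathbb R}\frac{y\,\log f(\omega+te_j)}{t^2+y^2}\,dt$$

*for all $\omega$, $j$, and $0<y\le1$, the integrals being absolutely convergent. Then $r$ has bounded padding.*

*Proof.* Consider a line parallel to an axis on which $f$ is integrable, and let $\mathcal P_y$ denote the Poisson integral in (14). Let $F$ be a rescaled element of $\mathcal T_n$ with frequencies in $[-a/2,a/2]$, where $a\ge1$. By subharmonicity, $\log|F(t+iy)|^2\le ay+\mathcal P_y\log|F|^2(t)$. Adding (14) and applying Jensen's inequality gives

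$$|F(t+iy)|^2f(t)\le e^{B+ay}\,\mathcal P_y(|F|^2f)(t).$$

Integrate over all such lines, take $y=1/a$, and use (6). This proves (3) on every mesh with $K=e^{B+1}$. □

For example, let $f(\omega)=\phi(\omega^T\Sigma\omega)$, with $\Sigma$ positive definite and $\phi$ positive, decreasing, and log-convex on $[0,\infty)$. Log-convexity gives

$$f(\omega+te_j)f(\omega-te_j)\ge f(\omega)^2\,\phi(\Sigma_{jj}t^2)^2/\phi(0)^2.$$

So (14) holds if $\int\log\phi(t^2)\,dt/(1+t^2)>-\infty$. This covers the anisotropic exponential, Whittle, and Matérn models, in agreement with [2]. It also covers the infinitely differentiable models $\phi(u)=\exp(-u^\beta)$, $0<\beta<1/2$.

**6.2. Reciprocal polynomial spectra.** Such spectra arise from constant coefficient differential equations driven by white noise.

COROLLARY 3. *Let $f=1/W$ be integrable, where $W$ is a positive even polynomial on $\mathbb R^d$. Then $r$ has bounded padding if and only if there is $b>0$ such that $W(\omega+ze_j)\ne0$ for all real $\omega$, all $j$, and $|\operatorname{Im}z|<b$.*

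*Proof.* If there is such a $b$, factoring $W$ on each line gives (14) with $B=(\deg W)\log(1+1/b)$.

Conversely, assume (13). Approximation by Riemann sums and the localization in Lemma 1 show that, on almost every line parallel to an axis,

$$\int|F(t+i)|^2\frac{dt}{W}\le e^{Ka_0}\int|F(t)|^2\frac{dt}{W}$$

for all $F$ whose Fourier transform is smooth and supported in $[-a_0/2,a_0/2]$. Fix one such function $\psi$ with $\psi(i)\ne0$. On the line, write $W=|S|^2$, where the polynomial $S$ has its zeros in the lower half-plane. If $t_0-ib$ is one of these zeros, the choice $F(t)=S(t)\psi(t-t_0)$ gives

$$\int\frac{|\psi(t+i)|^2}{t^2+b^2}\,dt\le e^{Ka_0}\int|\psi|^2\,dt.$$

The left side tends to infinity as $b\to0$, so $b$ is bounded below. By continuity of zeros, the bound holds on every line. □

For instance, the planar model $W=(1+\omega_2^2)\big(1+(\omega_1-\omega_2)^2(1+\omega_2^2)\big)$ does not have bounded padding.

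**6.3. Embedding without a cut-off.** The mesh-independent constructions in [2, 3, 7, 15] all pass through a compactly supported covariance. The criterion reaches models that have no compactly supported extension. The obstruction is a logarithmic integral along an oblique line, a phenomenon familiar from the Beurling–Malliavin problem in several variables (Cohen [4]).

THEOREM 4. *There is a covariance on $\mathbb R^2$, with a smooth positive spectral density, that has bounded padding but does not agree with a compactly supported covariance on any neighborhood of the origin.*

*Proof.* Let $0\le\chi\le1$ be smooth and even, equal to $1$ for $|\omega|\le1/8$ and to $0$ for $|\omega|\ge1/4$. With $v=(1,1)$, put

$$V(\omega)=\sum_{n\ge1}4^n\big[\chi(4^{-n}\omega-v)+\chi(4^{-n}\omega+v)\big],\qquad f(\omega)=\frac{e^{-V(\omega)}}{(1+|\omega|^2)^2}.$$

A line parallel to an axis meets at most one of the bumps. Along it, the second differences of $V$ with step $t$ are $O(\min(4^{-n}t^2,4^n))$. Hence $\mathcal P_yV-V=O(y)$ uniformly over these lines. The factor $(1+|\omega|^2)^{-2}$ satisfies (14) as in Corollary 3. So $f$ satisfies (14), and its covariance $r$ has bounded padding.

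Suppose that a compactly supported covariance equals $r$ on $[-a,a]^2$. Its spectral density $w\ge0$ is entire of exponential type and bounded on $\mathbb R^2$. For large $n$ put $\ell=\lfloor a4^n/200\rfloor$ and

$$\psi_n(\omega)=\prod_{j=1}^2\Big(\frac{\sin(a\omega_j/2\ell)}{a\omega_j/2\ell}\Big)^{2\ell}.$$

Its Fourier transform is supported in $[-a,a]^2$, so $\psi_n*w=\psi_n*f$. Also $\psi_n\le1$ everywhere, and $\psi_n\le e^{-2\ell}$ for $|\omega|\ge4^n/16$. Since $V=4^n$ within distance $4^n/8$ of $4^nv$, it follows that $\psi_n*w\le e^{-c4^n}$ within distance $4^n/16$ of that point, for some $c>0$ depending on $a$.

Integrate this bound over that disc. As $\psi_n\to1$ locally uniformly, we obtain, with a smaller $c$,

$$\int_{|\omega-4^nv|\le4^n/32}w\,d\omega\le e^{-c4^n}.$$

By Fubini's theorem and the Borel–Cantelli lemma, for almost every $s\in[0,1]$ and all large $n$,

$$\int_{|t-4^n|\le4^n/100}w(t,t+s)\,dt\le e^{-c4^n/2}.$$

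By Jensen's inequality, each of these intervals contributes less than a fixed negative number to $\int\log w(t,t+s)\,dt/(1+t^2)$. The integral therefore equals $-\infty$. An entire function of exponential type that is bounded on the real line and has a divergent logarithmic integral vanishes identically (Koosis [9]). Thus $w$ vanishes on a strip, and hence everywhere. This contradicts $r(0)>0$. □

**7. Discussion.** For covariances that tend to zero, in any dimension $d\ge2$, the matrix inequalities (3) decide whether padding is bounded uniformly over boxes and tori. They also determine the padding factor up to a power that depends only on the dimension. When they hold, each realization costs $O(N\log N)$ operations on every box above the base size.

The results have three limits. First, necessity uses arbitrarily elongated boxes. For one box, or for cubes alone, we prove only sufficiency, although Theorem 2 may then be applied to any covariance that agrees with $r$ at the required lags. Second, we have not optimized $c_d$, and we do not know whether $C$ is bounded by a multiple of $K$. Third, the proof establishes that the weights in (2) exist. They can be found by one linear program before any realizations are drawn, but we do not show that this preliminary step can be done at FFT cost.

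**Appendix.** We prove Lemma 3. For $y>0$ put

$$L_y(u)=\log(\cosh y-\cos u)=y-\log2-2\sum_{k\ge1}\frac{e^{-ky}\cos ku}k.$$

The series shows that $L_{b+y}$ is $b$ plus the convolution of $L_y$ with $P_b\,d\varphi/2\pi$, where the latter is read as a unit point mass if $b=0$. Define

$$d\sigma=\Big(2m-\gamma J+\gamma\sum_\ell P_{b_\ell}(\varphi-\alpha_\ell)\Big)\frac{d\varphi}{2\pi}.$$

This measure has mass $2m$ and dominates $m\,d\varphi/2\pi$. For $y=\eta+s\le2/m$, formula (5) gives

$$\gamma\log|Q(\theta+iy)|^2=\text{const}+\int L_y(\theta-\varphi)\,d\sigma(\varphi)-(2m-\gamma J)y.$$

The constant is independent of $\theta$ and $y$, and the last term is at most $4$ in absolute value.

Split $\sigma$ into $2m$ unit masses $\sigma_k$ carried by consecutive arcs $I_k$ with disjoint interiors. Atoms may be divided, and an arc may reduce to a point. Each arc has length at most $2\pi/m$. Let $\varphi_k\in I_k$ be the barycenter of $\sigma_k$, and let $F$ be a constant multiple of $\prod_k\sin\frac12(\theta-\varphi_k+i\eta)$. After matching constants, it remains to bound $\sum_k|\Delta_k|$, where

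$$\Delta_k=\int L_y(\theta-\varphi)\,d\sigma_k(\varphi)-L_y(\theta-\varphi_k).$$

For arcs at distance less than $4\pi/m$ from $\theta$, bound $|\Delta_k|$ by the oscillation of $L_y(\theta-\cdot)$ on $I_k$. These oscillations sum to at most the variation of $L_y$ on $|u|\le\min(\pi,6\pi/m)$. That variation is at most $2\log\big(1+(6\pi/m\eta)^2\big)$.

For the remaining arcs, (10) gives $|L_y''(u)|\le1/(\cosh y-\cos u)\le c/u^2$ for $|u|\le\pi$. Taylor expansion about the barycenter then gives

$$|\Delta_k|\le\frac cm\int_{I_k}\frac{d\varphi}{\operatorname{dist}(\varphi,\theta)^2}.$$

These terms sum to at most an absolute constant, which proves the lemma. □
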